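\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\begin{center}
{\large\bf The computation time of an analog computer for linear programming:\\
universality and the exact scaling function}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Faybusovich flow is a dynamical system that solves Linear Programming (LP)
problems. We study it on problems with $m$ constraints and $n$ variables whose
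data are independent and share an arbitrary even distribution of unit variance,
conditioned on having a unique, nondegenerate optimal vertex. Both $m$ and
$n-m$ tend to infinity, with $n$ at most polynomial in $m$. The computation time
introduced by Ben-Hur, Feinberg, Fishman and Siegelmann, divided by
$(n-m)\sqrt m$, is shown to converge in distribution. The limit is computed
explicitly. It is the same for all these ensembles, and so is the limit law of
the convergence rate. For the flow started at the feasible point of maximal
entropy, this time is asymptotically equal to the actual time after which the
optimal basis can be read off the trajectory. The conjectured universality of
the rate and of the time thus holds for even distributions. The conjectured
order of the time does not: at fixed $n/m$ it is $m^{3/2}$ rather than
$m\log m$.
\end{abstract}

\bigskip

In analog computation a problem is solved by letting a physical system evolve.
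The instance determines a vector field $F$, the state follows the equation
$dx/dt=F(x)$, and the answer is read from the fixed point that attracts it. The
cost of the computation is the time one must wait before the answer can be read
\cite{dds}. For real inputs this time has no finite worst case, so it is natural
to ask for its distribution over an ensemble of instances.

Ben-Hur, Feinberg, Fishman and Siegelmann \cite{letter,bffs} raised this
question for the flow of Faybusovich \cite{fay} on Gaussian LP problems with $m$
constraints and $n$ variables. Using random matrix theory they found the limiting
distribution of the final rate of convergence. For the computation time they
proposed a heuristic formula, and conjectured from simulations that at fixed
$n/m$ it has a limiting distribution on the scale $m\log m$. They also asked
whether the Gaussian assumption matters. Avizrats, Feinberg and Fishman
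\cite{aff} simulated several other even distributions and conjectured
universality for data of finite variance. They left open the analytic form of
the distribution of the time, and whether diluted ensembles, which have an atom
at zero, form a separate class.

In this paper the limiting distribution of the computation time is calculated.
It is proved to be universal, together with that of the rate, over all even
distributions of finite variance, provided that degenerate instances are
discarded. The scale turns out to be $m^{3/2}$ at fixed $n/m$. We also prove
that the heuristic formula describes the actual trajectory issuing from the
point of maximal entropy.

The trajectories of the flow are the solution paths of the entropic penalty
method. Cominetti and San Mart\'{\i}n \cite{csm} found their asymptotics for a
fixed problem, and Weed \cite{weed} gave explicit worst case bounds. For a fixed
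polytope with a random cost vector, Friedlander, Kubal, Plan and Scott
\cite{fkps} bounded the related threshold of exact regularization, and
Friedlander \cite{fr} obtained exponential limit laws for the stability radius on
$0/1$ polytopes. In our problem the constraints are random as well, and the
answer is governed by the smallest singular values of the optimal basis. The
closest analog of our result is the theorem of Deift and Trogdon \cite{dt} on
the universality of the halting time of the Toda eigenvalue algorithm.

We consider the LP problem
\begin{equation}\label{lp}
\max\{c^Tx:\ Ax=b,\ x\ge0\},\qquad A\in\R^{m\times n},\qquad k=n-m .
\end{equation}
A basis is a set $\cB$ of $m$ indices whose columns form an invertible matrix
$B$. The other $k$ indices form the set $\cN$, and their columns the matrix $N$.
Throughout, $j$ runs over $\cB$ and $i$ over $\cN$. Put
\begin{equation}\label{data}
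x^*_{\cB}=B^{-1}b,\qquad x^*_{\cN}=0,\qquad Y=B^{-1}N,\qquad
\Delta_i=c_{\cB}^TY_i-c_i ,
\end{equation}
where $Y_i$ is a column of $Y$. We call the instance \emph{regular} if for some
basis all $x_j^*$ and all $\Delta_i$ are positive. This basis is then unique, and
$x^*$ is the only optimal point. The flow is
\begin{equation}\label{flow}
\frac{dx}{dt}=\bigl[X-XA^T(AXA^T)^{-1}AX\bigr]c,\qquad
X=\mathrm{Diag}(x_1,\dots,x_n).
\end{equation}

Let $S(x)=\sum_{l=1}^n(x_l-x_l\log x_l)$ be the entropy. We start the flow at
the feasible point where $S$ is largest. For a regular instance the trajectory is
\begin{equation}\label{var}
x(t)=\operatorname{argmax}\{t\,c^Tx+S(x):\ Ax=b,\ x\ge0\}.
\end{equation}
Indeed, the maximizer exists since $-S$ grows superlinearly, and it is positive
since there are positive feasible points. It is characterized by $Ax=b$ and
$\log x-tc\in\operatorname{range}A^T$, and differentiating these conditions
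gives (\ref{flow}). In terms of the optimal basis the two conditions read
\begin{equation}\label{sol}
x_j=x_j^*-\sum_iY_{ji}x_i,\qquad
\log x_i=\beta_i-t\Delta_i+\sum_jY_{ji}\log\frac{x_j}{x_j^*},\qquad
\beta_i=\sum_jY_{ji}\log x_j^* .
\end{equation}
A general initial point adds a term to $\beta_i$. That term was dropped in
\cite{letter}, and for our initial point it vanishes exactly. The $\Delta_i$ are
the convergence rates and the $\beta_i$ are the barriers. The computation time
of \cite{letter}, for a precision $0<\eps\le1$, results from neglecting the last
sum in the equation for $\log x_i$:
\begin{equation}\label{T}
T_\eps=\max_i\frac{\beta_i+|\log\eps|}{\Delta_i},\qquad T=T_1 .
\end{equation}
(The sign of $\beta_i$ agrees with Eq.~(8) of \cite{bffs}. The opposite sign is
printed in \cite{letter}. Theorem~\ref{t1} and its proof hold for either sign.)
We write $\Delta_{\min}=\min_i\Delta_i$, $\beta_{\max}=\max_i\beta_i$ and
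$x^*_{\min}=\min_jx_j^*$. The actual time needed to solve the problem is
\[
\tau=\sup\{t\ge0:\ \max_ix_i(t)\ge\min_jx_j(t)\},
\]
with $\sup\emptyset=0$. After time $\tau$ the $m$ largest coordinates of $x(t)$
are those of the optimal basis.

The ensemble is as follows. The entries of $(A,b,c)$ are independent copies of a
random variable $\xi$, whose distribution is fixed and even, with $\E\xi^2=1$.
We denote this law by $\cP$, and the law conditioned on regularity by $\cP^*$.
If $\xi$ has no atoms, regularity is almost surely equivalent to the existence of
an optimal solution, which is the condition imposed in \cite{letter}. All limits
are taken as
\begin{equation}\label{regime}
m\to\infty,\qquad k\to\infty,\qquad k\le m^{C_0}\quad\text{for some fixed }C_0 .
\end{equation}
This includes every fixed ratio $n/m>1$.

To describe the limits, let $g,h,Z$ be standard Gaussian variables and let
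$\chi_2,\chi_3$ be the lengths of standard Gaussian vectors in $\R^2$ and
$\R^3$, all independent. With $\gamma$ denoting Euler's constant, put
$\gamma_0=(\log2-\gamma)/2$ and
\begin{equation}\label{asigma}
a=\frac{|g|\,\chi_2}{\sqrt{g^2+h^2}},\qquad
\sigma=\sqrt{\frac2\pi}\;\frac{\bigl|\log|g|-\gamma_0\bigr|}{\chi_3\sqrt{g^2+h^2}},\qquad
\Theta_\lambda=\sqrt{\frac2\pi}\;a\;\E_Z(\sigma Z+\lambda)_+ ,
\end{equation}
where $\E_Z$ averages over $Z$ only.

\begin{theorem}\label{t1}
Let $\xi$ be even with unit variance, and assume (\ref{regime}). Then the
following hold under $\cP^*$, for every $s>0$.
\begin{enumerate}
\item[(i)] $\cP^*\bigl(k\Delta_{\min}/\sqrt{\pi m}>s\bigr)\to e^{s^2}\erfc(s)$.
\item[(ii)] If $\eps=\eps_m$ satisfies $|\log\eps|/m\to\lambda\in[0,\infty)$, then
\[
\cP^*\bigl(T_\eps\le s\,k\sqrt m\,\bigr)\to\mathcal F_\lambda(s)=\E\,e^{-\Theta_\lambda/s}.
\]
In particular, for fixed or polynomially small $\eps$ the scaling function is
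\begin{equation}\label{F0}
\mathcal F_0(s)=\E\exp\left(-\frac{\sqrt2}{\pi^{3/2}\,s}\cdot
\frac{|g|\,\bigl|\log|g|-\gamma_0\bigr|}{g^2+h^2}\cdot\frac{\chi_2}{\chi_3}\right).
\end{equation}
\item[(iii)] $\beta_{\max}/m\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
Under the same assumptions, let the flow start at the feasible point of maximal
entropy. Then $\tau/T\to1$ in probability, and hence
\[
\cP^*\bigl(\tau\le s\,(n-m)\sqrt m\,\bigr)\to\mathcal F_0(s).
\]
If $\eps$ is as in Theorem~\ref{t1}(ii) and $m\eps\to0$, then the first entry
into the ball $\|x-x^*\|_\infty\le\eps$ and the last time spent outside it, each
divided by $T_\eps$, also tend to $1$ in probability.
\end{theorem}

For Gaussian data and fixed $n/m$, part (i) is the result of
\cite{letter,bffs}. Parts (ii) and (iii) show that the scaling variables
$m\log m/T$ and $m/\beta_{\max}$ proposed there tend to zero in probability.

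The origin of the exponent is simple. A typical rate is of order $\sqrt m$, so
the smallest of the $k$ rates is of order $\sqrt m/k$. The vectors $Y_i$ and
$x^*_\cB$ are dominated by the same few singular vectors of $B$. The $m$ terms of
$\beta_i$ therefore do not cancel, and $\beta_i$ is of order $m$. The main point
is that $\beta_i$ keeps this order when $\Delta_i$ is exceptionally small. To
prove it we pass to a fixed partition of $A$, find the covariance of
$(\Delta_i,\beta_i)$ given the basis, and establish a local limit theorem for
this pair. The dynamics is treated last.

Below, $C$ and $\kappa$ denote positive constants that may change from line to
line, and $\|\cdot\|$ is the Euclidean norm. The symbols $O_P(1)$ and $o_P(1)$
stand for sequences that are bounded in probability and that tend to zero in
probability. ``With high probability'' means with probability tending to one. A
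$\xi$-vector or $\xi$-matrix is one whose entries are independent copies of
$\xi$, and $\varphi$ is the characteristic function of $\xi$.

\medskip
Regular instances are rare, but the conditioning can be removed exactly. The
device is the sign invariance of Adler and Berenguer \cite{ab}, which is also
used in \cite{bffs}. Draw an instance from $\cP$, let $\cB$ consist of the last
$m$ indices, and denote the resulting quantities $B^{-1}b$, $Y$, $\Delta$ of
(\ref{data}) by $\tilde x,\tilde Y,\tilde\Delta$. Let $\mathcal D$ be the event
that $B$ is invertible and that no $\tilde x_j$ or $\tilde\Delta_i$ vanishes.

\begin{lemma}[Fixed partition]\label{sign}
Given $\mathcal D$, the variables
\begin{equation}\label{flip}
x_j^*=|\tilde x_j|,\qquad\Delta_i=|\tilde\Delta_i|,\qquad
Y_{ji}=\sgn(\tilde x_j\tilde\Delta_i)\,\tilde Y_{ji}
\end{equation}
have the same joint law as the quantities (\ref{data}) of the optimal basis
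under $\cP^*$.
\end{lemma}

\begin{proof}
Changing the sign of a column of $A$ and of the corresponding entry of $c$
preserves $\cP$ and $\mathcal D$. For a column $j\in\cB$ it changes the signs of
$\tilde x_j$ and of row $j$ of $\tilde Y$, and nothing else. For a column
$i\in\cN$ it changes the signs of $\tilde\Delta_i$ and $\tilde Y_i$, and nothing
else. On $\mathcal D$, exactly one of the $2^n$ sign changes therefore makes the
instance regular with basis $\cB$, and it produces (\ref{flip}). Summing over the
sign changes shows that the new instance has the law $\cP$ conditioned on
regularity with basis $\cB$. By permutation invariance the choice of $\cB$ is
immaterial.
\end{proof}

By (\ref{sol}), all the quantities in the two theorems are functions of
$(x^*,\Delta,Y)$. We shall see shortly that $\cP(\mathcal D)\to1$, so from now on
we work under $\cP$ with the variables (\ref{flip}).

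We need one deep fact about random matrices. It is due to Rebrova and Tikhomirov
\cite[Theorem 5.9]{rt}, who extended the work of Rudelson and Vershynin \cite{rv}
to finite variance. If $\nu$ is a random unit vector orthogonal to $p-1$
independent $\xi$-vectors in $\R^p$, then with probability at least
$1-2e^{-\kappa p}$
\begin{equation}\label{lcd}
\dist(\theta\nu,\mathbb Z^p)\ge\kappa\min(\theta,\sqrt p)\qquad
\text{for all }0<\theta<e^{\kappa p}.
\end{equation}
We call a unit vector satisfying (\ref{lcd}) \emph{unstructured}.

\begin{lemma}[Small ball estimates]\label{small}
Let $V$ be a $\xi$-vector in $\R^p$.
\begin{enumerate}
\item[(a)] $\cP(|v^TV|\ge\kappa\|v\|)\ge\kappa$ for every $v\in\R^p$.
\item[(b)] $\cP(V^TQV\le\kappa\tr Q)\le Ce^{-\kappa\tr Q}$ for every symmetric
$Q$ with $0\preceq Q\preceq I$.
\item[(c)] If $\nu$ is unstructured and $p$ is large, then for
$|\theta|\le e^{\kappa p}$ and $\delta\ge0$,
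\[
\sum_l\bigl(1-\varphi(\theta\nu_l)^2\bigr)\ge\kappa\min(\theta^2,p),\qquad
\cP(|\nu^TV|\le\delta)\le C\delta+Ce^{-\kappa p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\xi$ is even, the Khintchine and Jensen inequalities give
$\E|v^TV|\ge\kappa\,\E(\sum v_l^2V_l^2)^{1/2}\ge\kappa\|v\|\,\E|\xi|$. Apply the
Paley--Zygmund inequality.

(b) Choose $K$ with $\cP(1/2\le|\xi|\le K)>0$, and let
$J=\{l:1/2\le|V_l|\le K\}$. By the Chernoff bound,
$\sum_{l\in J}Q_{ll}\ge\kappa\tr Q$ except with probability $e^{-\kappa\tr Q}$.
Condition on everything but the signs of the $V_l$ with $l\in J$. Then
$\|Q^{1/2}V\|$ is a convex $K$-Lipschitz function of independent signs, with mean
square at least $\frac14\sum_{l\in J}Q_{ll}$. By Talagrand's inequality
\cite{tal} it has Gaussian tails on the scale $K$ about its root mean square.

(c) Let $\xi'$ be an independent copy of $\xi$. Then
\begin{equation}\label{cos}
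1-\varphi(\theta)^2=\E\bigl[1-\cos\theta(\xi-\xi')\bigr].
\end{equation}
Use $1-\cos2\pi z\ge8\dist(z,\mathbb Z)^2$, restrict the expectation to
$1/C\le|\xi-\xi'|\le C$, and apply (\ref{lcd}). This gives the first bound. Since
$|\varphi|\le e^{-(1-\varphi^2)/2}$, the second bound follows for
$\delta\ge e^{-\kappa p}$ from Esseen's inequality
$\cP(|\nu^TV|\le\delta)\le C\delta\int_{|\theta|\le1/\delta}
\prod_l|\varphi(\theta\nu_l)|\,d\theta$. For smaller $\delta$ it follows by
monotonicity.
\end{proof}

Let $\nu$ be a unit normal to the columns of $B$ other than $B_j$. By (c),
$\nu^TB_j=0$ has exponentially small probability, and hence so does the
singularity of $B$. Moreover $\tilde x_j=\nu^Tb/\nu^TB_j$ and
$\E|\nu^TB_j|\le1$. Applying (c) to $b$ we get
$\cP(|\tilde x_j|\le\delta)\le C\delta+Ce^{-\kappa m}$. A union bound, and
integration of this estimate over $m^{-2}\le\delta\le1$, give
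\begin{equation}\label{xmin}
1/x^*_{\min}=O_P(m),\qquad\frac1m\sum_{j:\,x_j^*\le1}\log^4x_j^*=O_P(1).
\end{equation}
Next put $\ell_i=(1+\|Y_i\|^2)^{1/2}$. The unit vector
$\nu^{(i)}=(1,-\tilde Y_i)/\ell_i$ is orthogonal to the $m$ rows of $(N_i,B)$, it
is independent of $c$, and
\begin{equation}\label{slope}
\Delta_i/\ell_i=\bigl|(c_i,c_\cB)^T\nu^{(i)}\bigr| .
\end{equation}
Thus $\Delta_i=0$ is exponentially unlikely too, and $\cP(\mathcal D)\to1$.

\medskip
We turn to the structure of $B^{-1}$. The first step is that null vectors are
spread over all coordinates. Estimates of this kind were proved in \cite{tv,nv}
under stronger moment assumptions, so we give an argument that needs only the
variance.

\begin{lemma}[Null vectors]\label{deloc}
Fix $d\ge1$. Let $M$ be a $(p-d)\times p$ $\xi$-matrix and let $\Pi$ be the
orthogonal projection onto its kernel. Then $\sum_l\Pi_{ll}^2=O_P(1/p)$.
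\end{lemma}

\begin{proof}
For $\eta>0$ put $R=\eta(M^TM+\eta)^{-1}\succeq\Pi$ and $\Lambda=\tr R$. Let
$M_l$ be a column of $M$ and let $Q_l=\eta(MM^T-M_lM_l^T+\eta)^{-1}$, which is
independent of $M_l$. The Schur complement formula and eigenvalue interlacing
give
\[
R_{ll}=\frac{\eta}{\eta+M_l^TQ_lM_l},\qquad
\Lambda-d\le\tr Q_l\le\Lambda-d+1\le\Lambda .
\]
Let $\bar q$ be the average over $l$ of $M_l^TQ_lM_l/\tr Q_l$, so that
$\E\bar q=1$. Summing over $l$ and using Jensen's inequality, we get
$\Lambda\ge p\eta/(\eta+\Lambda\bar q)$. Take $\eta=L^3/p$ with $L\le p$. The
inequality becomes $\Lambda L^3/p+\Lambda^2\bar q\ge L^3$, which forces
$\Lambda\ge L/2$ when $\bar q\le L$. Hence $\cP(\Lambda<L/2)\le1/L$.

Fix $L_0\ge4d$, and let $\mathcal G$ be the event that $\Lambda\ge L/2$ for every
power of two $L\in[L_0,p]$. Then $\cP(\mathcal G)\ge1-2/L_0$. On $\mathcal G$ we
have $\tr Q_l\ge L/4$, so Lemma~\ref{small}(b) gives
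\[
\cP\bigl(\mathcal G,\ p\,\Pi_{ll}>CL^2\bigr)\le Ce^{-\kappa L}
\]
for all these $L$. As $\Pi_{ll}\le1$, it follows that
$\E[(p\,\Pi_{ll})^2;\mathcal G]$ is bounded by a constant depending on $L_0$.
Since $L_0$ can be taken arbitrarily large, the lemma follows.
\end{proof}

Write $\cW_q(f)$ for the law of $G^TG$, where $G$ is an $f\times q$ standard
Gaussian matrix. We use two classical facts about these Wishart laws.
\begin{enumerate}
\item[(W1)] Let $e\ge0$ be an integer. A $d\times q$ matrix whose rows are
independent $N(0,\Xi^{-1})$ given $\Xi\sim\cW_q(q+e)$ has the same law as one
whose columns are independent $N(0,\Xi'^{-1})$ given $\Xi'\sim\cW_d(d+e)$. Both
have density proportional to $\det(I+M^TM)^{-(d+q+e)/2}$ at $M$ \cite{dickey}.
\item[(W2)] Partition $\Xi\sim\cW_{q+1}(f)$ into blocks $\Xi_{00},\Xi_{10},\Xi_{11}$,
where $\Xi_{00}$ is a scalar. Then $1/(\Xi^{-1})_{00}=\det\Xi/\det\Xi_{11}$ is
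$\chi^2_{f-q}$ and independent of $(\Xi_{10},\Xi_{11})$. Further,
$\Xi_{11}\sim\cW_q(f)$, and $\Xi_{10}\sim N(0,\Xi_{11})$ given $\Xi_{11}$
\cite[Theorem 3.2.10]{muir}.
\end{enumerate}
The law in (W1) with $e=0$ is that of $B^{-1}N$ in rotation invariant ensembles
\cite{feinberg}. The next lemma recovers it in the limit for our ensembles, by
the projection argument of Tao and Vu \cite{tv}.

\begin{lemma}[Rows of the tableau]\label{tab}
Fix $q$. Let $M$ be an $m\times q$ $\xi$-matrix independent of $B$, and let
$\rho_1,\dots,\rho_m\in\R^q$ be the rows of $B^{-1}M$. The empirical measure
$\mu_m=\frac1m\sum_j\delta_{\rho_j}$ converges in law to the random measure
$N(0,\Omega)$, where $\Omega^{-1}\sim\cW_q(q)$. Moreover,
$\frac1m\sum_j\|\rho_j\|^4=O_P(1)$.
\end{lemma}

\begin{proof}
Fix $d$, and let $B'$ consist of the first $d$ columns of $B$. With high
probability the orthogonal complement of the other columns has dimension $d$.
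Let the rows of the $d\times m$ matrix $\Phi$ be an orthonormal basis of this
complement, chosen independently of $(B',M)$. Multiplying $B(B^{-1}M)=M$ by
$\Phi$ shows that $\rho_1,\dots,\rho_d$ are the rows of $(\Phi B')^{-1}\Phi M$.
By Lemma~\ref{deloc} the longest column of $\Phi$ tends to zero in probability.
By Lindeberg's theorem, $(\Phi B',\Phi M)$ then converges in law to a pair
$(G_1,G_2)$ of independent standard Gaussian matrices. By (W1), the rows of
$G_1^{-1}G_2$ are distributed as $d$ samples from $N(0,\Omega)$. The $\rho_j$ are
exchangeable, so for bounded continuous $f_1,\dots,f_d$,
\[
\E\prod_{l\le d}\int f_l\,d\mu_m=\E\prod_{l\le d}f_l(\rho_l)+O(1/m).
\]
All mixed moments of $\mu_m$ thus converge to those of $N(0,\Omega)$, which
proves the first claim.

For the second claim we may take $q=1$. Put $r_m^2=\frac1m\sum\rho_j^2$. The
vector $(\rho_1,\dots,\rho_m,-1)$ spans the kernel of $(B,M)$, so
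Lemma~\ref{deloc} gives $\frac1m\sum\rho_j^4\le K_m\max(1,r_m^4)$ with
$K_m=O_P(1)$. If $r_m\ge1$, the Paley--Zygmund inequality shows that
$\rho_j^2\ge r_m^2/2$ for a fraction at least $1/(4K_m)$ of the indices. Since
$\mu_m$ converges in law, this forces $r_m=O_P(1)$.
\end{proof}

Put $\psi(z)=\sgn(z)\log|z|$, applied to vectors entrywise. By (\ref{xmin}) and
Lemma~\ref{tab},
\begin{equation}\label{logs}
\frac1m\sum_j\log^4x_j^*=O_P(1),\qquad
\|\psi(\tilde x)\|=\|\log x_\cB^*\|=O_P(\sqrt m).
\end{equation}
Define two vectors in $\R^{m+1}$, which depend only on $(B,b,c_\cB)$:
\[
u=\frac1{\sqrt m}\bigl(B^{-T}c_\cB,\,-1\bigr),\qquad
v=\frac1m\bigl(B^{-T}\psi(\tilde x),\,0\bigr).
\]
The $\xi$-vectors $V_i=(N_i,c_i)$ are independent of $(u,v)$ and of each other.
With $U_i=u^TV_i$ and $W_i=v^TV_i$, equation (\ref{flip}) gives
\begin{equation}\label{UW}
\Delta_i=\sqrt m\,|U_i|,\qquad\beta_i=m\,W_i\sgn U_i .
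\end{equation}
Given $(B,b,c_\cB)$, the covariance of $(U_i,W_i)$ is the Gram matrix $\Sigma_m$
of $u$ and $v$.

\begin{lemma}[The covariance]\label{cov}
We have $\|u\|_\infty+\|v\|_\infty=o_P(1)$. The matrices $\Sigma_m$ converge in
law to an almost surely positive definite $\Sigma$, and the pair
$\bigl(\Sigma_{11}^{-1/2},(\det\Sigma/\Sigma_{11})^{1/2}\bigr)$ has the law of
$(a,\sigma)$ in (\ref{asigma}).
\end{lemma}

\begin{proof}
Let $y=B^{-T}c_\cB$. Lemma~\ref{tab}, applied to $B^T$, gives
$\|y\|=O_P(\sqrt m)$ and $\|y\|_\infty=O_P(m^{1/4})$. Now
$y_l=c_\cB^TB^{-1}e_l$, where $e_l$ is a coordinate vector.
Lemma~\ref{small}(a), applied to the longest column of $B^{-1}$, yields
\begin{equation}\label{cols}
\max_l\|B^{-1}e_l\|=O_P(m^{1/4}).
\end{equation}
Together with (\ref{logs}) this gives $\|v\|_\infty=O_P(m^{-1/4})$. For a fixed
$i$ we have $|W_i|\le\|\psi(\tilde x)\|\,\|\tilde Y_i\|/m=O_P(1)$, so
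$\|v\|=O_P(1)$, again by Lemma~\ref{small}(a). Thus $\Sigma_m$ is tight.

Let $\Sigma$ be a subsequential limit. By Lindeberg's theorem, for each fixed $q$
the pairs $(U_i,W_i)_{i\le q}$ converge to $q$ pairs that are independent
$N(0,\Sigma)$ given $\Sigma$. By the law of large numbers, these limits for all
$q$ determine the law of $\Sigma$. We now compute them in a second way.

Apply Lemma~\ref{tab} to $M=(b,N_1,\dots,N_q)$, with the coordinates numbered
$0,\dots,q$, so that $\Omega^{-1}\sim\cW_{q+1}(q+1)$. We have
\[
W_i=\frac1m\sum_j\psi(\rho_{j0})\rho_{ji},\qquad
U_i=\frac1{\sqrt m}\Bigl(\sum_jc_j\rho_{ji}-c_i\Bigr).
\]
The fourth moment bounds in Lemma~\ref{tab} and in (\ref{logs}) provide uniform
integrability. Hence the $W_i$ and the second moments of $\mu_m$ converge
jointly to the corresponding averages under $N(0,\Omega)$. Put
$r^2=\Omega_{00}$ and $G_i=\Omega_{0i}/\Omega_{00}$. Gaussian regression on the
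coordinate $0$ shows that the limit of $W_i$ is $r\omega G_i$, where
\[
\omega=\E_Z\bigl[|Z|\log(r|Z|)\bigr]=\sqrt{2/\pi}\,(\log r+\gamma_0).
\]
The vector $c$ is independent of the $\rho_j$, and
$\max_j\|\rho_j\|=O_P(m^{1/4})$. By Lindeberg's theorem, $(U_i)_{i\le q}$ is in
the limit Gaussian given $\Omega$, with covariance
$(\Omega_{ii'})_{i,i'\ge1}=r^2GG^T+\Omega'$. Here $\Omega'$ is the Schur
complement of $\Omega_{00}$. The limit can therefore be written as
\[
(U_i,W_i)=(rhG_i+G_i',\ r\omega G_i),
\]
where $h$ is an independent standard Gaussian and $G'\sim N(0,\Omega')$ given
$\Omega$.

In terms of the blocks of $\Xi=\Omega^{-1}$ we have $\Omega'=\Xi_{11}^{-1}$ and
$G=-\Xi_{11}^{-1}\Xi_{10}$. By (W2), $r$ is distributed as $1/|g|$ and is
independent of $(G,G')$. Also, $G$ and $G'$ are independent $N(0,\Omega')$ given
$\Omega'$, and $\Omega'^{-1}\sim\cW_q(q+1)$. By (W1) with $e=1$, the pairs
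$(G_i,G_i')$ are distributed as independent $N(0,\Psi^{-1})$ vectors given
$\Psi\sim\cW_2(3)$. This holds for every $q$, so
\[
\Sigma\overset{d}{=}J\Psi^{-1}J^T,\qquad
J=\begin{pmatrix}rh&1\\ r\omega&0\end{pmatrix},
\]
with $\Psi$ independent of $(g,h)$. The law of $\Psi$ is rotation invariant, so
we may turn the first row of $J$ onto the first axis. A last use of (W2) gives,
jointly,
\[
\Sigma_{11}=\frac{1+r^2h^2}{\chi_2^2},\qquad
\det\Sigma=\frac{r^2\omega^2}{\chi_2^2\chi_3^2}.
\]
With $r=1/|g|$ this is (\ref{asigma}).
\end{proof}

The central limit theorem does not resolve the window $|U_i|\lesssim1/k$ that
contains the smallest rates. For discrete $\xi$ the behavior in this window
depends on the arithmetic of $u$, which is controlled by (\ref{lcd}). Put
\[
\hat\Delta_i=k\Delta_i/\sqrt m,\qquad\hat\beta_i=\beta_i/m .
\]

\begin{lemma}[Small rates and their barriers]\label{poisson}
On every strip $[0,K]\times\R$ the points $(\hat\Delta_i,\hat\beta_i)$ converge
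in law to a process that, given $(a,\sigma)$, is Poisson with intensity
$\sqrt{2/\pi}\,a\,dz\otimes N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
The vector $u$ is orthogonal to the $m$ independent $\xi$-vectors $(B_j,c_j)$, so
$u/\|u\|$ is unstructured with high probability. Condition on $(B,b,c_\cB)$. By
Lemma~\ref{cov} and Skorokhod's representation, it suffices to treat
deterministic $u,v$ such that $u/\|u\|$ is unstructured,
$\|u\|_\infty+\|v\|_\infty\to0$ and $\Sigma_m\to\Sigma\succ0$. Let $(U,W)$ be one
of the $k$ independent pairs. Its characteristic function
$\varphi_m(\theta,\eta)=\prod_l\varphi(\theta u_l+\eta v_l)$ converges pointwise
to that of $N(0,\Sigma)$. From (\ref{cos}) and the inequality
$1-\cos z\le2(1-\cos(z+z'))+z'^2$ we get
\[
\sum_l\bigl(1-\varphi(\theta u_l+\eta v_l)^2\bigr)\ge
\frac12\sum_l\bigl(1-\varphi(\theta u_l)^2\bigr)-\eta^2\|v\|^2 .
\]
For fixed $\eta$ and $|\theta|\le Ck$, Lemma~\ref{small}(c) therefore gives
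$|\varphi_m(\theta,\eta)|\le C_\eta e^{-\kappa\min(\theta^2,m)}$.

We finish as in the classical local limit theorem \cite{breiman}. Let $f$ be
continuous and integrable, with Fourier transform $\hat f$ of compact support.
Then
\[
k\,\E\bigl[f(kU)e^{\mathrm i\eta W}\bigr]
=\frac1{2\pi}\int\hat f(\theta/k)\,\varphi_m(\theta,\eta)\,d\theta
\ \longrightarrow\ \frac a{\sqrt{2\pi}}\,e^{-\sigma^2\eta^2/2}\int f(z)\,dz .
\]
Here we used dominated convergence for $|\theta|\le\sqrt m$, while the remaining
$\theta$ contribute $O(ke^{-\kappa m})$. Take $f(z)=f_0(z)e^{\mathrm i\zeta z}$
with $f_0(z)=(\sin^2z+\sin^2(\sqrt2z))/z^2>0$. By L\'evy's continuity theorem,
$k$ times the law of $(kU,W)$, weighted by $f_0$, converges weakly. Removing the
weight, it converges on every strip $[-K,K]\times\R$ to
$(a/\sqrt{2\pi})\,dz\otimes N(0,\sigma^2)$. The $k$ independent points
$(kU_i,W_i)$ thus converge to a Poisson process with this intensity. The map
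$(z,w)\mapsto(|z|,w\sgn z)$ in (\ref{UW}) doubles it.
\end{proof}

We must also exclude that an index with a large rate wins in (\ref{T}) because
its barrier is very large. The ratio $\Delta_i/\ell_i$ is the slope of the cost
along the $i$th edge at $x^*$. Call the index $i$ \emph{$K$-flat} if
$\Delta_i/\ell_i\le K/k$. The next lemma says that flat edges are otherwise
typical.

\begin{lemma}[Flat edges]\label{flat}
If the events $\mathcal E_i$ depend only on $(A,b)$, then for fixed $K>0$,
\[
\cP(\mathcal E_i\text{ occurs for some $K$-flat }i)\le
CK\max_i\cP(\mathcal E_i)+o(1).
\]
In particular $\Gamma:=\max_i\ell_i/\Delta_i=O_P(k)$, and the maximum of $\ell_i$
over the $K$-flat indices is $O_P(\sqrt m)$.
\end{lemma}

\begin{proof}
With high probability all the $\nu^{(i)}$ are unstructured. Given such $(A,b)$,
equation (\ref{slope}) and Lemma~\ref{small}(c) show that $i$ is $K$-flat with
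probability at most $CK/k+Ce^{-\kappa m}$. Sum over $i$. For the bound on
$\Gamma$, take $\mathcal E_i$ to be the sure event and $K$ small. For the last
claim take $\mathcal E_i=\{\ell_i>K'\sqrt m\}$, whose probability is small for
large $K'$ by Lemma~\ref{tab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
In polar coordinates one sees that $a$ is distributed as $|Z|$. By
Lemma~\ref{poisson}, the probability in (i) tends to
$\E e^{-\sqrt2\,sa}=e^{s^2}\erfc(s)$. The limiting process has infinitely many
points, with independent $N(0,\sigma^2)$ second coordinates and $\sigma>0$. This
proves (iii).

For (ii), put $\lambda_m=|\log\eps|/m$, so that $T_\eps/(k\sqrt m)$ is the
largest of the ratios $(\hat\beta_i+\lambda_m)/\hat\Delta_i$. If $i$ is not
$K$-flat, then $|\beta_i|\le\ell_i\|\log x_\cB^*\|$ and (\ref{logs}) give
\begin{equation}\label{steep}
\frac{|\hat\beta_i|}{\hat\Delta_i}\le\frac{\|\log x_\cB^*\|}{K\sqrt m}
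=\frac{O_P(1)}K .
\end{equation}
The $K$-flat indices have $\hat\Delta_i\le K\ell_i/\sqrt m=O_P(1)$, uniformly, by
Lemma~\ref{flat}. Hence the largest absolute value of a ratio with
$\hat\Delta_i>K'$ tends to zero in probability, as $m\to\infty$ and then
$K'\to\infty$. By Lemma~\ref{poisson}, the ratios exceeding any $s>0$ converge to
a conditionally Poisson process, in which the mean number of points above $s$ is
\[
\sqrt{2/\pi}\;a\;\E_Z\int_0^\infty\mathbf 1\{sz<\sigma Z+\lambda\}\,dz
=\Theta_\lambda/s .
\]
The probability that there is no such point is $\E e^{-\Theta_\lambda/s}$.
Finally $\Theta_0=a\sigma/\pi$, which gives (\ref{F0}).
\end{proof}

The same argument applies to the second largest value $T'$ of
$\beta_i/\Delta_i$. It shows that $(T,T')/(k\sqrt m)$ converges in law to a pair
of almost surely distinct positive numbers.

\medskip
We now return to the dynamics. The term neglected in (\ref{T}) is a sum of $m$
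logarithms, and it need not be small. We measure it by
\[
D(t)=\Bigl(\frac1m\sum_j\log^2\frac{x_j(t)}{x_j^*}\Bigr)^{1/2}.
\]

\begin{lemma}[Deterministic bounds]\label{det}
For every regular instance the trajectory (\ref{var}) satisfies:
\begin{enumerate}
\item[(a)] $\sum_ix_i(t)\le k\eps$ and $\|x(t)-x^*\|\le k\eps\max_i\ell_i$
whenever $t\ge T_\eps$;
\item[(b)] $|\log x_i(t)-\beta_i+t\Delta_i|\le\Delta_i\,\Gamma\sqrt m\,D(t)$ for
all $i$ and $t$;
\item[(c)] $\sum_{l=1}^nx_l(t)\le\|x^*\|^2+3n$ for $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply the second equation in (\ref{sol}) by $x_i$, sum over $i$, and use the
first equation:
\[
\sum_ix_i(\log x_i-\beta_i+t\Delta_i)=\sum_j(x_j^*-x_j)\log\frac{x_j}{x_j^*}\le0 .
\]
For $t\ge T_\eps$ this implies $\sum_ix_i\log(x_i/\eps)\le0$. By convexity the
mean of the $x_i$ is at most $\eps$. Since $\|x-x^*\|\le\sum_i\ell_ix_i$, we have
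(a). Part (b) is the Cauchy--Schwarz inequality in (\ref{sol}). For (c),
comparison with $x^*$ in (\ref{var}) gives $S(x(t))\ge S(x^*)$. Now use
$z-3\le z\log z-z\le z^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By Theorem~\ref{t1}, errors of size $o_P(k\sqrt m)$ are negligible in comparison
with $T$ and $T_\eps$. By the same theorem,
\begin{equation}\label{negl}
\log m/\Delta_{\min}=o_P(k\sqrt m).
\end{equation}

\emph{Upper bounds.} By (\ref{cols}) and Markov's inequality,
$k\max_i\ell_i\le m^C$ with high probability. Lemma~\ref{det}(a), applied with
$\eps m^{-C}$ in place of $\eps$, shows that $\|x(t)-x^*\|\le\eps$ for all
$t\ge T_\eps+C\log m/\Delta_{\min}$. This bounds the last time outside the ball.
Now take $\eps=m^{-2}$, which is less than $x^*_{\min}/2$ with high probability
by (\ref{xmin}). With (\ref{negl}) we get $\tau\le T+o_P(k\sqrt m)$.

\emph{The first entry into the ball.} Let $m\eps\to0$. At any time with
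$\|x(t)-x^*\|_\infty\le\eps$, equation (\ref{xmin}) gives
$D(t)\le2\eps/x^*_{\min}=o_P(1)$. Since $x_i(t)\le\eps$ for all $i$,
Lemma~\ref{det}(b) gives
$t\ge T_\eps-\Gamma\sqrt m\,D(t)=T_\eps-o_P(k\sqrt m)$.

\emph{The lower bound on $\tau$.} We follow the trajectory backwards in time. It
leaves $x^*$ along a single edge, and we show that some basic coordinate drops
below a nonbasic one before $D$ becomes appreciable.

Fix $\zeta>0$ and let $t_1=\sup\{t\ge0:D(t)\ge\zeta\}$. This time is finite by
Lemma~\ref{det}(a). By continuity $D(t_1)\le\zeta$, with equality if $t_1>0$. For
the rest of the proof $x=x(t_1)$. Let $i_0$ be the index with
$\beta_{i_0}/\Delta_{i_0}=T$. By Lemma~\ref{det}(c), $x_{i_0}\le m^C$ with high
probability. Lemma~\ref{det}(b) and (\ref{negl}) then give
\begin{equation}\label{tone}
t_1\ge T-\zeta\,\Gamma\sqrt m-o_P(k\sqrt m).
\end{equation}
Consider the event
\[
\mathcal G_\zeta=\bigl\{T-\max(T',0)\ge\zeta(2\Gamma+k)\sqrt m\bigr\}.
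\]
Its probability tends to one as $m\to\infty$ and then $\zeta\to0$. We claim that
\begin{equation}\label{claim}
\cP(\mathcal G_\zeta,\ \tau<t_1)\to0 .
\end{equation}
Given (\ref{claim}), the theorem follows from (\ref{tone}) on letting
$\zeta\to0$, since $\Gamma=O_P(k)$.

All statements in the proof of (\ref{claim}) are made on $\mathcal G_\zeta$,
outside an event of vanishing probability. By (\ref{tone}), $t_1>0$, so
$D(t_1)=\zeta$. For $i\ne i_0$, Lemma~\ref{det}(b) gives
\[
\log x_i\le\Delta_i\bigl(T'-t_1+\zeta\,\Gamma\sqrt m\bigr)
\le-\tfrac12\zeta k\sqrt m\,\Delta_{\min}\le-\sqrt m .
\]
These coordinates are smaller than any power of $m$. Writing $y_j=Y_{ji_0}$, we
obtain from (\ref{sol}) and (\ref{xmin}), uniformly in $j$,
\begin{equation}\label{edge}
x_j=(1+o(1))\,x_j^*-y_j\,x_{i_0}.
\end{equation}

By (\ref{steep}), the index $i_0$ is $K$-flat with probability close to one when
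$K$ is large. Lemma~\ref{flat} therefore gives $\frac1m\sum_jy_j^2=O_P(1)$. It
also shows that this edge is short, as follows. Fix $\delta>0$. Let
$\mathcal E_i$ be the event that one of the open sets $(0,\delta)\times(1,\infty)$
and $(0,\delta)\times(-\infty,-1)$ contains none of the points
$(\tilde x_j,\tilde Y_{ji})$. By Lemma~\ref{tab}, $\cP(\mathcal E_i)\to0$, so with
high probability $\mathcal E_{i_0}$ does not occur. Whatever the sign of
$\tilde\Delta_{i_0}$, there is then a $j$ with $x_j^*<\delta$ and $y_j>1$. Since
$x_j>0$, equation (\ref{edge}) yields $x_{i_0}\le2\delta$. Thus
$x_{i_0}=o_P(1)$.

By (\ref{logs}) and the bound on $\sum_jy_j^2$, the fraction of indices with
$|y_j|/x_j^*>K$ is small in probability when $K$ is large. Hence (\ref{edge})
shows that $\log(x_j/x_j^*)$ is $o_P(1)$ for all but a fraction $o_P(1)$ of the
indices $j$.

Suppose now that $\tau<t_1$, so that $x_j>x_{i_0}$ for every $j$. Then
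(\ref{edge}) gives both $x_j^*\le2(1+|y_j|)x_j$ and $x_j\le2x_j^*+|y_j|$.
Therefore
\[
\Bigl|\log\frac{x_j}{x_j^*}\Bigr|\le\log(2+2|y_j|)+|\log x_j^*| .
\]
The average over $j$ of the fourth power of the right side is $O_P(1)$. By the
Cauchy--Schwarz inequality the exceptional indices contribute $o_P(1)$ to
$D(t_1)^2$, and so $D(t_1)=o_P(1)$ on this event. Since $D(t_1)=\zeta$, the event
has vanishing probability. This proves (\ref{claim}).
\end{proof}

In this paper the computation time of the Faybusovich flow was shown to have a
scaling function, and the function was found in the form (\ref{F0}). The problem
size enters only through the variable $t/((n-m)\sqrt m)$. The ensemble, as long
as it is even and of finite variance, enters only through that variance:
multiplying all the data by a constant multiplies the rates by it and divides
the times by it. In particular, the bimodal, uniform and diluted ensembles of
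\cite{aff}, at any fixed dilution, belong to the Gaussian class. (For the
discrete ones we discard degenerate instances, whereas in \cite{aff} they are
perturbed.) The distribution is wide. Since $0<\E\Theta_0<\infty$, its tail is
$1-\mathcal F_0(s)\sim\E\Theta_0/s$, and it has no mean. The simulations of
\cite{aff} have $20\le m\le40$. Over this range the ratio of $m^{3/2}$ to
$m\log m$ changes by only $15\%$, which may explain why the exponent was not
seen.

The time $m^{3/2}$ is the cost of finding the optimal vertex. Approximating the
optimal value is much cheaper. The usual comparison with $x^*$ in (\ref{var})
gives $c^T(x^*-x(t))\le(\|x^*\|^2+n)/t$, while $|c^Tx^*|$ is of order $\sqrt m$
by Lemma~\ref{tab} and Lindeberg's theorem. At fixed $n/m$, any fixed relative
accuracy in the value is thus reached in time $O_P(\sqrt m)$. Several questions
remain. Theorem~\ref{t2} identifies $T_\eps$ with an actual entry time only for
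$\eps\ll1/m$. What is the entry time into a larger ball? How does the scaling
function change for other initial points, such as those produced by an auxiliary
LP problem? Finally, evenness is what allowed us to remove the conditioning on a
rare event. Do skewed distributions, or those of infinite variance, lead to other
universality classes?

\end{document}
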